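# Steepest Descent and Conjugate Gradient Methods with Exact Line Search Can Fail to Minimize a Smooth Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a convex $C^\infty$ function on $R^3$, with Lipschitz gradient and attained minimum, on which steepest descent with exact line search fails from an open set of starting points. The gradients tend to zero geometrically, but the function values stay bounded away from the minimum. The same function defeats the four safeguarded guaranteed descent methods of Liu and Huang when their line search is exact. For each of the unrestarted Fletcher–Reeves, Dai–Yuan, nonnegative Polak–Ribière–Polyak and continuous hybrid methods with exact line search, we give such a function and one bad starting point in $R^3$. For the untruncated Polak–Ribière–Polyak and Hager–Zhang methods we do so in $R^2$. These dimensions are the smallest possible. The level sets of the examples are necessarily unbounded. However, even among functions with bounded level sets, these methods have no convergence rate that depends only on the Lipschitz constant and the initial distance to a solution.

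## 1. Introduction

We are concerned with the problem

$$f^*=\inf\{f(x):x\in R^n\},\tag{1}$$

where $f$ is convex and has a Lipschitz continuous gradient $g$. Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method for (1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

Classically the line search is exact:

$$f(x_k+\alpha_kd_k)=\min_{\alpha\in R}f(x_k+\alpha d_k).\tag{3}$$

The choice $\beta_k=0$ gives Cauchy's steepest descent method [1]. The Fletcher–Reeves (FR) formula [2] and the Polak–Ribière–Polyak (PRP) formula [3, 4] are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.\tag{4}$$

Under (3), the Dai–Yuan (DY) and conjugate descent formulas reduce to FR. The Hestenes–Stiefel (HS), Liu–Storey (LS) and untruncated Hager–Zhang (HZ) formulas reduce to PRP; see [5, 6]. The PRP+ method [7] uses $\max\{0,\beta_k^{\rm PRP}\}$. By a *continuous hybrid* we mean a formula that, under (3), is a continuous function of the gradients and previous directions and lies between the FR and PRP+ values.

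Most convergence theorems for these methods assert that $\liminf\|g_k\|=0$. Liu and Huang [8] obtained the stronger conclusion $g_k\to0$ under the weak Wolfe conditions by safeguarding the denominator:

$$\beta_k=\frac{g_k^Tq_k}{\max\{\xi_k,\epsilon\|d_{k-1}\|\}}-\frac{2\|q_k\|^2g_k^Td_{k-1}}{(\max\{\xi_k,\epsilon\|d_{k-1}\|\})^2},\qquad\epsilon>0.\tag{5}$$

Their methods CGM1–CGM4 use various scalars $\xi_k$, and take $q_k$ to be $g_k$, $y_{k-1}$, or $y_{k-1}$ plus a multiple of $d_{k-1}$.

For a convex problem, the purpose of such a theorem is to conclude that $f(x_k)\to f^*$. This follows when the level sets are bounded. Otherwise a sequence with vanishing gradients need not be minimizing [9], and Todd [10] studied this issue for descent algorithms. For steepest descent with Armijo backtracking, the values converge to $f^*$ without any boundedness assumption [11].

The closest counterexamples for exact line search concern other kinds of failure. Powell's cycling examples for PRP [12] are nonconvex. In the convex examples of Gonzaga [13] and of Bolte and Pauwels [14], the steepest descent iterates do not converge, but their values do converge to the minimum. The worst-case examples of Das Gupta et al. [15] show that FR and PRP can be slow on strongly convex functions.

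We show that, with exact line search, these methods can converge to the wrong value. We know of no earlier smooth convex example of this for steepest descent or for the formulas above. We also determine the least dimension in which it happens.

| Method, with exact line search and no restarts | Least dimension of failure |
|---|---|
| Steepest descent and CGM1–CGM4 | 3 |
| FR, DY, conjugate descent, PRP+, continuous hybrids | 3 |
| PRP, HS, LS, untruncated HZ | 2 |

In every example the minimum is attained and each search line has a unique minimizer. The mechanism is that an exact search can travel very far along an almost flat part of a level surface. We arrange for this to happen forever, with geometrically growing steps and a finite total decrease.

Section 2 states the algorithm and proves the positive results. Section 3 constructs the counterexamples, and Section 4 concludes.

## 2. Algorithm and Convergence

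**Assumption 1.** The function $f:R^n\to R$ is convex and bounded below, and $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'$.

**Algorithm 2.**

*Step 0.* Choose $x_0$, and put $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise take $\alpha_k$ from (3) and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 2.* Choose $\beta_{k+1}$, form $d_{k+1}$ by (2), increase $k$, and return to Step 1.

We consider infinite runs in which the minima in (3) exist. The first lemma collects standard facts, including Zoutendijk's condition [16].

**Lemma 3.** *Under Assumption 1, Algorithm 2 satisfies*

$$g_{k+1}^Td_k=0,\qquad g_k^Td_k=-\|g_k\|^2,\qquad\|d_k\|^2=\|g_k\|^2+\beta_k^2\|d_{k-1}\|^2,\tag{6}$$

$$\sum_k\frac{\|g_k\|^4}{\|d_k\|^2}\le\sum_k\|y_k\|^2\le2L(f(x_0)-f^*).\tag{7}$$

*Proof.* The identities follow from (2) and (3). They give $y_k^Td_k=\|g_k\|^2$, and hence the first inequality in (7). For the second, sum the inequality

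$$f(x_k)\ge f(x_{k+1})+g_{k+1}^T(x_k-x_{k+1})+\frac{\|y_k\|^2}{2L},$$

which holds for smooth convex functions [17, Theorem 2.1.5]. □

**Theorem 4.** *Let Assumption 1 hold, and suppose that a run of Algorithm 2 satisfies one of the following conditions:*

*(i) $\|d_k\|\le K\|g_k\|$ for some constant $K$ and all $k$;*

*(ii) $|\beta_k|\le\max\{\beta_k^{\rm FR},|\beta_k^{\rm PRP}|\}$ for all $k\geq1$.*

*If the iterates are bounded, then $f(x_k)\to f^*$. If $n=2$, the same conclusion holds without boundedness under (i), and also under (ii) when every $\beta_k\ge0$.*

*Proof.* Suppose that $\lim f(x_k)>f^*$. After a translation, $\gamma:=\lim f(x_k)-f(0)>0$. Convexity gives

$$g_k^Tx_k\ge\gamma.\tag{8}$$

If the iterates are bounded, then $\|g_k\|$ is bounded away from zero. Under (i), this contradicts (7). Under (ii), $y_k\to0$ gives $\beta_k^{\rm PRP}\to0$ and $\beta_k^{\rm FR}\to1$. Hence eventually $|\beta_k|\le\beta_k^{\rm FR}$, and (6) gives

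$$\frac{\|d_k\|^2}{\|g_k\|^4}\le\frac{\|d_{k-1}\|^2}{\|g_{k-1}\|^4}+\frac1{\|g_k\|^2}.$$

The left side is therefore $O(k)$, which again contradicts (7).

Now let $n=2$ and let the iterates be unbounded. After a rotation, some subsequence satisfies $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to r=(1,0)$. Convexity on the segments $[0,x_k]$ gives $f(tr)\le f(0)$ for all $t\ge0$. It follows that $g_k^Tr\le0$ for all $k$. By (3), it also follows that no search line meets the ray $\{tr:t\ge0\}$.

The two search lines through $x_k$ meet at an angle $\theta_k\in(0,\pi/2]$ with $\sin\theta_k=\|g_k\|/\|d_k\|$. Under (i), one of them makes an angle of at least $\frac12\arcsin(1/K)$ with the horizontal axis. For large $k$ in the subsequence, that line meets the ray. This is a contradiction.

Under (ii) with $\beta_k\ge0$, induction gives $d_k^Tr\ge0$. The first coordinate of $x_k$ is thus nondecreasing and tends to infinity. From some index on, the path stays on one side of the horizontal axis, say above it. Since the search lines avoid the ray, $d_k$ then has an inclination $\omega_k\in[0,\pi/2)$. By (6) and (8), $g_{k+1}$ is a positive multiple of $(-\sin\omega_k,\cos\omega_k)$. Therefore $\omega_{k+1}=\omega_k-\theta_{k+1}$, and $\sum\theta_k<\infty$.

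In particular, for large $k$ we have $g_k^Tg_{k-1}>0$, and so $\beta_k^{\rm PRP}<\beta_k^{\rm FR}$. Put $r_k=\|g_k\|/\|g_{k-1}\|$. Then $\beta_k^{\rm PRP}=r_k^2-r_k\cos\theta_{k-1}$, so (ii) gives

$$\beta_k\le r_k\max\{r_k,\,1-r_k\}.\tag{9}$$

By (6), $\|d_k\|\cos\theta_k=\beta_k\|d_{k-1}\|$. Dividing by $\|g_k\|$ shows that

$$\frac{\sin\theta_{k-1}}{\sin\theta_k}\le\frac{\max\{r_k,1-r_k\}}{\cos\theta_k}.$$

If $\beta_k\le\beta_k^{\rm FR}$ for all large $k$, we have more precisely

$$\frac{\|d_k\|}{\|g_k\|^2}\le\frac1{\cos\theta_k}\,\frac{\|d_{k-1}\|}{\|g_{k-1}\|^2}.$$

Since $\sum\theta_k<\infty$, the left side is bounded, which contradicts (7). The bound $\beta_k\le\beta_k^{\rm FR}$ holds for all large $k$ whenever

$$0\le\beta_k\le\max\{\beta_k^{\rm FR},\beta_k^{\rm PRP}\}.\tag{10}$$

The weaker bound (9) does not give it. **The planar assertion under (ii) is therefore proved, and claimed, only under (10).** □

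Condition (10) is all that we use. It covers FR, DY, conjugate descent, PRP+ and the hybrids.

For CGM1–CGM4, the second term of (5) vanishes under (3). Hence

$$\|d_k+g_k\|\le C\|g_k\|\bigl(\|g_k\|+\|g_{k-1}\|\bigr),\qquad k\ge1,\tag{11}$$

with $C=1/\epsilon$. Since $\|g_k\|^2\le2L(f(x_0)-f^*)$, these four methods satisfy (i). So does steepest descent.

For comparison, a sufficient decrease condition removes the restriction on the dimension. The next statement is in the spirit of [10, 11] and is not claimed as new.

**Proposition 5.** *Let Assumption 1 hold. Suppose that $g_k^Td_k\le-c\|g_k\|^2$ and $\|d_k\|\le K\|g_k\|$, where $c,K>0$. Replace (3) by the weak Wolfe conditions*

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad0<\delta\le\sigma<1.$$

*Then $f(x_k)\to f^*$ in every dimension.*

*Proof.* Otherwise we may assume (8). The first condition gives $\sum\|g_k\|\|x_{k+1}-x_k\|<\infty$. By (8), $\sum\|x_{k+1}-x_k\|/\|x_k\|<\infty$, so the iterates are bounded. The second condition bounds $\|x_{k+1}-x_k\|$ below by a positive multiple of $\|g_k\|$. Thus $g_k\to0$, contrary to (8). □

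## 3. Counterexamples

Let $\mathcal F_n$ be the set of convex $C^\infty$ functions on $R^n$ whose derivatives of each positive order are bounded and which satisfy $\min f=f(0)=0$. These functions satisfy Assumption 1. We say that a run with exact line search *fails* if it is infinite and has the following three properties:

- each search line has a unique minimizer;
- $\|g_k\|=O(q^k)$ for some $q<1$;
- $\inf_kf(x_k)>0$.

### 3.1. Building a function from a path

We first prescribe points and gradients, and then interpolate them. This is a familiar strategy [12, 14, 18]. We need a version that also controls the function on a ball around each point.

Consider points $z_k$, vectors $h_k$ with bounded norms $G_k=\|h_k\|$, and numbers $\phi_k$, $R_k\ge1$ and $0<t_k\le G_k$. Define

$$S_{kj}=\phi_j-\phi_k-h_k^T(z_j-z_k),\qquad E_{kj}=t_k\|z_j-z_k\|+4R_j(G_j+G_k).$$

We call these data *admissible* if

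$$S_{kj}\ge E_{kj}\quad(j\ne k),\tag{12}$$

$$4R_kG_k\le\phi_k\le h_k^Tz_k-t_k\|z_k\|-2G_k.\tag{13}$$

**Lemma 6.** *For admissible data, there is $f\in\mathcal F_n$ such that*

$$g(x)=h_k+\frac{t_k}{2R_k}(x-z_k),\qquad f(x)\ge\frac{\phi_k}2\qquad\text{whenever }\|x-z_k\|\le R_k.\tag{14}$$

*Proof.* Let $\psi_k(p)=t_k\|p\|^2/(4R_k)$ for $\|p\|\le2R_k$, and $\psi_k(p)=t_k(\|p\|-R_k)$ otherwise. This function is convex and $t_k$-Lipschitz, and $0\le\psi_k(p)\le t_k\|p\|$. Put

$$F_k(x)=\phi_k+h_k^T(x-z_k)+\psi_k(x-z_k),\qquad F=\max\{0,\sup_kF_k\}.$$

Each $F_k$ is $2G_k$-Lipschitz. By (13), it is nonpositive on the unit ball. So $F$ is finite, convex and Lipschitz, and it vanishes on that ball.

If $\|x-z_j\|\le2R_j$ and $k\ne j$, then (12) gives

$$F_k(x)\le F_k(z_j)+4R_jG_k\le\phi_j-4R_jG_j\le F_j(x).$$

Also $F_j(x)\ge0$ by (13). Hence $F=F_j$ on this ball.

Let $f$ be the convolution of $F$ with an even $C^\infty$ probability density supported in the unit ball. Then $f\in\mathcal F_n$. For $\|x-z_j\|\le R_j$, the convolution involves only the quadratic part of $F_j$. There $f$ equals $F_j$ plus a nonnegative constant, which proves (14). □

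Note that $f$ is strictly convex near each $z_k$. Thus $z_k$ is the unique minimizer of $f$ on every line through $z_k$ orthogonal to $h_k$.

The next lemma supplies the initial steepest descent step.

**Lemma 7.** *Let admissible data be indexed by $k\ge1$, with every $R_k=1$. Suppose that a unit vector $u$ and numbers $c,G_0>0$ satisfy*

$$u^Tz_k\ge c\|z_k\|\quad(k\ge1),\qquad\sup_k(t_k-h_k^Tu)<G_0.$$

*For large $T$, the point $z_0=z_1-Tu$ and the vector $h_0=-G_0u$ can be added so that the data remain admissible.*

*Proof.* Choose $G'\in(0,G_0)$ larger than the supremum. Choose $0<t_0<\min\{cG_0,G_0-G'\}$, and put $R_0=1$ and $\phi_0=G'T$. Uniformly in $k\geq1$, (12) and the triangle inequality give

$$S_{k0}-E_{k0}\ge(G'+h_k^Tu-t_k)T-O(1).$$

Uniformly for $x\in\{0,z_1,z_2,\ldots\}$, we also have

$$\phi_0+h_0^T(x-z_0)+t_0\|x-z_0\|\le(G'-G_0+t_0)T+O(1).$$

All the new conditions in (12) and (13) follow when $T$ is large. □

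We repeatedly use one elementary observation. Let $a,b>0$, $0<\vartheta<1$ and $\Lambda>1$, and put $\chi(t)=a+bt-t^\vartheta$. If $\chi(\Lambda^i)>0$ for all $i$ in a set $I$ of integers, then

$$\chi(\Lambda^i)\ge c\max\{1,\Lambda^i\}\qquad(i\in I)\tag{15}$$

for some $c>0$. Indeed, $\chi(t)\to a$ as $t\to0$, and $\chi(t)/t\to b$ as $t\to\infty$. In particular, (15) holds for $a=1-\vartheta$, $b=\vartheta$ and all $i\ne0$.

Below, $c$ denotes a positive constant that may change from one estimate to the next.

### 3.2. Steepest descent and the safeguarded methods

**Theorem 8.** *There is a function $f\in\mathcal F_3$ with the following property. For each $C\ge0$, there are balls of arbitrarily large radius such that every run with exact line search fails, provided that it starts in one of these balls with $d_0=-g_0$ and its directions satisfy (11). In particular, steepest descent and CGM1–CGM4 fail on $f$ from open sets of starting points.*

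*Proof.* In Steps 1–3, all indices $m,l$ are at least a large integer $M$. The term $o(1)$ is uniform in these indices as $M\to\infty$.

*Step 1: a zigzag path.* Take unit vectors $v_0,v_1$ with $v_0^Tv_1=1/10$, and put $v_{m+2}=v_m$. Let $e$ be a unit vector orthogonal to both. Set $\vartheta=\log8/\log10$, and define

$$w_m=\lambda v_m-v_{m+1},\qquad P_m=10^mv_m+8^m(w_m+e).$$

Then $s_m:=P_{m+1}-P_m=10^ma_m+8^mb_m$, where

$$a_m=10v_{m+1}-v_m,\qquad b_m=8w_{m+1}-w_m+7e.$$

Direct calculation gives

$$a_m^Tv_m=0,\qquad a_m^Tv_{m+1}=9.9,\qquad a_m^Tw_m=-9.9,\qquad b_m^Tv_m=-\lambda/5-7.9.$$

Fix $\lambda$ so that the last quantity equals $9.9\vartheta$. With $i=l-m$, we obtain

$$s_m^TP_l=\begin{cases}9.9\cdot80^m\bigl(\vartheta10^i-(1+o(1))8^i\bigr),&i\text{ even},\\(9.9+o(1))10^{m+l},&i\text{ odd}.\end{cases}$$

Put $U_m=s_m/\|s_m\|$. Since $\|s_m\|$ is of order $10^m$, (15) yields

$$U_m^T(P_l-P_m)\ge c8^m\max\{1,10^{l-m}\}\quad(l\ne m),\qquad U_m^TP_m\le-c8^m.\tag{16}$$

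Moreover, $a_m^Ta_{m+1}=-9.9$ and $\|a_m\|^2=99$. Therefore

$$U_m^TU_{m+1}\to-1/10.\tag{17}$$

*Step 2: planes through three consecutive vertices.* Write the plane through $P_{m-1},P_m,P_{m+1}$ as

$$e^Tx=8^m\rho_m+(0.8)^mc_m^Tx,\qquad c_m\perp e.$$

Its coefficients solve

$$\rho_m+10^ic_m^T\bigl(v_{m+i}+(0.8)^{m+i}w_{m+i}\bigr)=8^i,\qquad i=-1,0,1.$$

The limiting system is nonsingular, and it gives

$$\rho_m\to\frac1{22},\qquad c_m^Tv_m\to\frac{21}{22},\qquad c_m^Tv_{m+1}\to\frac{35}{44}.$$

The strictly convex function $\frac1{22}+\frac{35}{44}t-t^\vartheta$ vanishes at $t=10^{\pm1}$. It is therefore positive at all other odd powers of $10$. The strictly convex function $\frac1{22}+\frac{21}{22}t-t^\vartheta$ vanishes at $1$ and is positive at $10^{\pm2}$. It is therefore positive at all even powers of $10$ other than $1$.

Let $N_m=e+o(1)$ be the unit normal of the plane. It is orthogonal to $s_{m-1}$ and $s_m$. By (15),

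$$N_m^T(P_l-P_m)\le-c8^m\max\{1,10^{l-m}\}\quad(|l-m|\ge2),\qquad N_m^TP_m\ge c8^m.\tag{18}$$

*Step 3: admissible data.* Consecutive steepest descent steps must be orthogonal. To achieve this, we insert a short step along $-N_m$ at each vertex. Define

$$z_{2m}=P_m-\sum_{M<l\le m}6^lN_l\quad(m\ge M),\qquad z_{2m-1}=z_{2m}+6^mN_m\quad(m>M).$$

Write $z_{k+1}-z_k=\ell_ku_k$ with $\ell_k>0$ and $\|u_k\|=1$. Then

$$u_{2m}=U_m,\quad\ell_{2m}=\|s_m\|,\quad u_{2m-1}=-N_m,\quad\ell_{2m-1}=6^m,\quad u_k^Tu_{k+1}=0.$$

Fix a constant $c$ valid in (16) and (18), and let $\gamma=c/2$. For $k\in\{2m-1,2m\}$, put

$$h_k=-8^{-m}u_k,\qquad R_k=2^{-m}\ell_k,\qquad t_k=2\cdot16^{-m},$$

$$\phi_{2m-1}=\gamma+(3/4)^m,\qquad\phi_{2m}=\gamma+\tfrac78(3/4)^m.$$

Let $m=\lceil k/2\rceil$ and $l=\lceil j/2\rceil$. The definitions give $\|z_j-P_l\|=O(6^l)$ and

$$E_{kj}=O\bigl((5/8)^{\min\{m,l\}}\bigr)\max\{1,10^{l-m}\}.\tag{19}$$

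Suppose first that $k$ is even and $l\ne m$, or that $k$ is odd and $|l-m|\ge2$. Then (16) or (18) gives

$$S_{kj}\ge(c-o(1))\max\{1,10^{l-m}\},$$

and (12) follows from (19).

For the remaining pairs, we use $N_m\perp s_{m-1},s_m$ and $0\le N_m^TN_{m\pm1}\le1$. They give the following lower bounds.

| $k$ | $j$ | Lower bound for $(4/3)^mS_{kj}$ |
|---|---|---|
| $2m$ | $2m-1$ | $1-\frac78$ |
| $2m-1$ | $2m-3$ | $\frac43-1-\frac16$ |
| $2m-1$ | $2m-2$ | $\frac76-1$ |
| $2m-1$ | $2m,\ 2m+1,\ 2m+2$ | $\frac{21}{32}$ |

Every bound is at least $1/8$. Since $5/8<3/4$, (19) gives (12) for these pairs too.

Finally, $h_k^Tz_k\ge c-o(1)$ and $\phi_k=c/2+o(1)$. The other terms in (13) are $o(1)$. Thus the data are admissible for large $M$. Fix such an $M$, and take $f$ from Lemma 6. By (14),

$$g(x)=\frac{G_k}{\ell_k}(x-z_{k+1}),\qquad f(x)\ge\frac\gamma2\qquad\text{if }\|x-z_k\|\le R_k.\tag{20}$$

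*Step 4: nearby runs follow the path.* Fix $C$, take $m_0$ large, and number the iterates starting from $2m_0$. Put $\Delta_k=(x_k-z_k)/\ell_k$. We claim that $\|\Delta_{2m_0}\|\le3^{-m_0}$ implies

$$\|\Delta_{2m}\|\le3^{-m},\qquad\|\Delta_{2m+1}\|\le2\cdot3^{-m}\qquad(m\ge m_0).\tag{21}$$

Let $k\in\{2m,2m+1\}$, and assume these bounds through index $k$. By (11) and (20), the unit search direction is

$$p_k=\frac{u_k-\Delta_k}{\|u_k-\Delta_k\|}+O(8^{-m}).$$

The search line consequently passes within $O(8^{-m}\ell_k)$ of $z_{k+1}$. Let $\hat x$ be the orthogonal projection of $z_{k+2}$ onto this line. Then

$$\hat x-z_{k+1}=\ell_{k+1}(u_{k+1}^Tp_k)p_k+O(8^{-m}\ell_k).$$

We have $\ell_k/\ell_{k+1}=O((10/6)^m)$, $\|\Delta_k\|^2=O(9^{-m})$ and $u_{k+1}^Tu_k=0$. Hence

$$\frac{\hat x-z_{k+1}}{\ell_{k+1}}=-(u_{k+1}^T\Delta_k)u_k+O(4^{-m}).\tag{22}$$

For large $m_0$, this places $\hat x$ strictly inside the ball of radius $R_{k+1}$ around $z_{k+1}$. On that ball, $f$ is a constant plus a positive multiple of $\|x-z_{k+2}\|^2$. By convexity, $\hat x$ is the unique minimizer on the whole search line. So $x_{k+1}=\hat x$.

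Equation (22) with $k=2m$ gives the second bound in (21). Applying (22) twice and using (17), we get

$$\|\Delta_{2m+2}\|\le|U_m^TU_{m+1}|\,\|\Delta_{2m}\|+O(4^{-m})\le3^{-m-1}.$$

This proves (21). Now (20) gives $0<\|g_k\|=O(8^{-k/2})$ and $f(x_k)\ge\gamma/2$, so the run fails. The starting ball has radius $3^{-m_0}\ell_{2m_0}$, which tends to infinity with $m_0$. □

### 3.3. The classical formulas

In the next construction the momentum term stays comparable with the gradient. The path spirals around a cone with a square cross section.

**Theorem 9.** *Consider a rule which, under exact line search, gives $\beta_k$ as a function of $g_0,\ldots,g_k$ and $d_0,\ldots,d_{k-1}$. Suppose that, on the region where $0<\beta_k^{\rm PRP}\le\beta_k^{\rm FR}$, this function is continuous in $g_k$ and satisfies*

$$\beta_k^{\rm PRP}\le\beta_k\le\beta_k^{\rm FR}.\tag{23}$$

*Then Algorithm 2 with this rule fails for some $f\in\mathcal F_3$ and some starting point.*

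*Proof.* *Step 1: a spiral on a cone.* Let $Q(a,b,c)=(-b,a,c)$ and $H^2=41/4$ with $H>0$. Put

$$v_i=Q^i(1,1,H),\qquad\nu=(1,0,-1/H).$$

Then $\nu^Tv_0=\nu^Tv_{-1}=0$ and $\nu^Tv_1=\nu^Tv_2=-2$. Moreover,

$$45v_1=41v_0-4v_{-1}-82\nu.\tag{24}$$

For a vector $w$ to be chosen, define $p_i(\varepsilon)=9^iv_i+\varepsilon3^iQ^iw$. Let $\nu(\varepsilon)$ be $-5/82$ times the component of $p_1-p_0$ orthogonal to $p_0-p_{-1}$. At $\varepsilon=0$, (24) reads

$$p_1-p_0=\tfrac{36}5(p_0-p_{-1})-\tfrac{82}5\nu.\tag{25}$$

Thus $\nu(\varepsilon)=\nu+\varepsilon\nu'+O(\varepsilon^2)$, where $\nu'$ is linear in $w$.

We claim that $w$ can be chosen so that

$$\nu^Tw=1,\qquad\nu^TQ^{-1}w=3,\qquad\nu'^Tv_0=-\tfrac12.\tag{26}$$

The first two linear forms vanish together exactly on the multiples of $v_0$. It suffices to show that the third is nonzero at $w=v_0$. In that case $p_i=r_iv_i$ with $r_i=9^i+\varepsilon3^i$, and (24) gives

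$$p_1-p_0=\frac{4r_1}{45r_{-1}}(p_0-p_{-1})+\zeta p_0-\frac{82r_1}{45}\nu,\qquad\zeta=\frac{41r_1}{45r_0}-\frac{4r_1}{45r_{-1}}-1.$$

Therefore $\nu(\varepsilon)^Tv_0=-\frac5{82}\zeta r_0\|v_0^\perp\|^2$, where $v_0^\perp\ne0$ is the component of $v_0$ orthogonal to $p_0-p_{-1}$. Since $\zeta(0)=0$ and $\zeta'(0)=206/15$, the claim follows.

Fix $w$ by (26). Differentiating $\nu(\varepsilon)^T(p_0-p_{-1})=0$ gives $\nu'^Tv_{-1}=-9/2$. Hence

$$\frac{\nu(\varepsilon)^Tp_i(\varepsilon)}\varepsilon=O(\varepsilon)\max\{1,9^i\}+\begin{cases}3^i-\frac12 9^i,&i\equiv0\pmod4,\\3^{i+1}-\frac12 9^{i+1},&i\equiv-1\pmod4.\end{cases}\tag{27}$$

*Step 2: the supporting planes.* Put

$$P_k=9^kv_k+3^kQ^kw,\qquad u_k=\frac{P_{k+1}-P_k}{\|P_{k+1}-P_k\|},\qquad n_k=\frac{Q^k\nu(3^{-k})}{\|\nu(3^{-k})\|}.$$

Note that $P_{k+i}=9^kQ^kp_i(3^{-k})$. Let $j,k\ge K$, where $K$ is large, and let $o(1)$ refer to $K\to\infty$.

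If $j-k\equiv1,2\pmod4$, then $n_k^TP_j=(-2/\|\nu\|+o(1))9^j$. For the other residues we use (27), and (15) with $\vartheta=1/2$. Together these give

$$n_k^T(P_j-P_k)\le-c3^k\max\{1,9^{j-k}\}\quad(j\ne k-1,k),\qquad n_k^TP_k\ge c3^k.\tag{28}$$

By construction, $n_k^Tu_{k-1}=0$ and

$$u_k=\cos\theta_k\,u_{k-1}-\sin\theta_k\,n_k$$

for an angle $\theta_k\in(0,\pi)$. Equation (25) gives $\cos\theta_k\to4/5$. Also

$$n_k^Tn_{k-1}\to\frac{\nu^TQ\nu}{\|\nu\|^2}=\frac4{45}.$$

*Step 3: the gradient norms.* Number the iterates starting from $K-1$. We prescribe $h_{K-1}=-G_{K-1}u_{K-1}$, and $h_k=G_kn_k$ for $k\ge K$. We choose the norms inductively so that each $d_k$ is a positive multiple of $u_k$.

Use the convention $\theta_{K-1}=\pi/2$. If $d_{k-1}$ has the required direction, then $\|d_{k-1}\|=G_{k-1}/\sin\theta_{k-1}$. Put $r=G_k/G_{k-1}$. The vector $d_k$ has the required direction exactly when

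$$\beta_k=r\kappa_k,\qquad\text{where }\kappa_k=\cot\theta_k\sin\theta_{k-1}.\tag{29}$$

We have $\beta_k^{\rm FR}=r^2$ and $\beta_k^{\rm PRP}=r(r-b_k)$, where $b_K=0$ and $b_k=n_k^Tn_{k-1}>0$ for $k>K$. So (23) applies on the interval $\kappa_k\le r\le\kappa_k+b_k$. It shows that $\beta_k-r\kappa_k$ is nonpositive at the left endpoint and nonnegative at the right endpoint. By continuity, (29) has a solution in the interval.

Take $G_{K-1}=1/\kappa_K=3/4+o(1)$, so that $G_K=1$. For $k>K$, the interval tends to $[4/5,8/9]$. Thus, for large $K$,

$$\tfrac34\le G_k/G_{k-1}\le\tfrac9{10}\qquad(k>K).\tag{30}$$

*Step 4: admissibility.* For $k\ge K$, put

$$z_k=P_k,\qquad R_k=1,\qquad t_k=10^{-k}G_k,\qquad\phi_k=2+100G_k.$$

For large $K$, we have $t_k\|z_j-z_k\|\le G_k\max\{1,9^{j-k}\}$ and $t_k\|z_k\|\le G_k$.

If $j<k$, then $h_k^T(z_j-z_k)\le0$. Hence $S_{kj}\ge10G_j$, while $E_{kj}\le9G_j$.

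If $j>k$, then $S_{kj}\ge(c3^k9^{j-k}-100)G_k$, while $E_{kj}\le(9^{j-k}+8)G_k$.

Finally, (28) and (30) give $h_k^Tz_k\ge c3^kG_k\ge c3^K$. So (12) and (13) hold for large $K$.

It remains to add the first point. The direction $u=u_{K-1}$ differs by $o(1)$ from the direction of $Q^{K-1}a$, where $a=9v_1-v_0=(-10,8,8H)$. For every $i$,

$$a^Tv_i\ge64,\qquad|a^TQ^i\nu|\le18,\qquad\|a\|\|\nu\|=30.$$

Consequently $u^Tz_k\ge c\|z_k\|$, and

$$\sup_k(t_k-h_k^Tu)\le\tfrac35+o(1)<G_{K-1}.$$

Lemma 7 supplies $z_{K-1}$, and Lemma 6 supplies $f$. By Step 3, the search line from $z_k$ passes through $z_{k+1}$. Since $h_{k+1}^Tu_k=0$, that point is its unique minimizer. The gradients decay geometrically by (30), while $f(z_k)\ge1$ for $k\geq K$. □

### 3.4. Failure in the plane

By Theorem 4, PRP+ cannot fail in $R^2$. Without the truncation, failure does occur.

**Theorem 10.** *There are $f\in\mathcal F_2$ and a starting point for which Algorithm 2 fails with the PRP, HS, LS and untruncated HZ formulas.*

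*Proof.* Under (3), these formulas give the same direction. It satisfies $y_{k-1}^Td_k=0$ and $g_k^Td_k<0$. In the plane, these two conditions determine $d_k$ up to a positive factor. It therefore suffices to find admissible data whose steps $s_k=z_{k+1}-z_k$ satisfy

$$h_{k+1}^Ts_k=0,\qquad h_{k-1}^Ts_k=h_k^Ts_k<0,\tag{31}$$

preceded by an exact steepest descent step.

*Step 1: the path.* Define the following vectors.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $p_i$ | $(0,0)$ | $(1,8)$ | $(2,14)$ | $(1,5)$ |
| $a_i$ | $(-10,1)$ | $2(-8,1)$ | $\frac23(-6,1)$ | $\frac16(-9,1)$ |
| $e_i$ | $(1,8)$ | $(1,6)$ | $(-1,-9)$ | $(1,5)$ |

Let $\rho=5/6$, $D_m=\operatorname{diag}(2^m,1)$ and $P_m=(4^m,15\cdot2^m)$. For $m\ge M$ and $1\le i\le4$, in lexicographic order, set

$$z_{m,i}=P_m+25\sum_{M\le l<m}D_lp_4+25D_mp_i,\qquad h_{m,i}=\rho^mD_m^{-1}a_i.$$

The step leaving $z_{m,i}$ is a positive multiple of $D_me_i$. In the coordinates of block $m$, the first gradient and step direction of the next block are $a_5=\frac56(-5,1)$ and $e_5=(1,4)$.

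We have $a_{i+1}^Te_i=0$ for $1\le i\le4$. For $i=2,3,4,5$, the products $a_{i-1}^Te_i$ and $a_i^Te_i$ have the common values $-4,-2,-\frac23,-\frac56$, respectively. This proves (31) wherever a preceding gradient has been defined.

*Step 2: admissibility.* Put

$$R_{m,i}=1,\qquad t_{m,i}=(\rho/5)^m,\qquad\phi_{m,i}=1+\rho^m(\Gamma-25i).$$

We first choose the constant $\Gamma$ large, and then choose $M$ large. Consider (12) for the ordered pair of indices $(m,i),(l,j)$, and write $s=l-m$. Since $\|h_{m,i}\|\le3\rho^m$, its right side satisfies

$$E\le\rho^m\max\{1,4^s\}+24\rho^{\min\{m,l\}}.\tag{32}$$

For $s=0$, we compute

$$\bigl(a_i^T(p_j-p_i)\bigr)_{i,j}=\begin{pmatrix}0&-2&-6&-5\\0&0&-4&-6\\-\frac43&0&0&-2\\\frac23&\frac12&0&0\end{pmatrix}.$$

Each off-diagonal entry is at most $i-j-1$. Hence $S\ge25\rho^m\ge E$.

For $s\ne0$, write $a_i=c_i(-\tau_i,1)$, where $c_i\ge1/6$ and $6\le\tau_i\le10$. Then

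$$h_{m,i}^T(z_{l,j}-z_{m,i})=c_i(2\rho)^m(2^s-1)\bigl(15-\tau_i(2^s+1)\bigr)+\rho^mO(|s|+2^s).$$

If $s<0$, the first term is nonpositive and the second is $O(\rho^l)$. Thus $S\ge(\Gamma/6-O(1))\rho^l$, which exceeds (32) for large $\Gamma$.

If $s>0$, the first term is at most $-\frac16(2\rho)^m(4^s-1)$. For large $M$, its magnitude dominates the second term, the difference of the values $\phi$, and (32).

This proves (12). Condition (13) follows from $h_{m,i}^Tz_{m,i}\ge(5/3)^m-O(m\rho^m)$.

*Step 3: the first point.* Let $u$ be the unit vector along $D_M(1,10)$, and put

$$G_0=\frac{2\rho^M}{u^TD_Me_1}.$$

Then $h_{M,1}^Tu=0$, and $h_0=-G_0u$ satisfies

$$h_0^TD_Me_1=h_{M,1}^TD_Me_1=-2\rho^M,$$

as (31) requires. Also $h_{m,i}^Tu\ge0$ for all indices. For large $M$, we have $u^Tz_{m,i}\ge\frac12\|z_{m,i}\|$ and $G_0\ge(\rho/2)^M>\sup t_{m,i}$.

Lemmas 7 and 6 now give the function. Along the run the gradients are $O(\rho^m)$, and the values are at least $1/2$. □

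In one dimension, a single exact search solves the problem. Together with Theorem 4, Theorems 8–10 therefore establish the table in Section 1.

### 3.5. A consequence for bounded level sets

The gradient method with fixed step $1/L$ satisfies

$$f(x_N)-f^*\le\frac{2L\|x_0-x^*\|^2}{N+4}$$

for every minimizer $x^*$ [17, Corollary 2.1.2]. With exact line search there is no bound of this form, however slow its rate.

**Corollary 11.** *Fix a method in the table of Section 1, and let $n$ be its listed dimension. There are $L,\gamma>0$ and $x_0\in R^n$ with the following property. For every $N$, some convex $C^\infty$ function $f_N$ with bounded level sets, $L$-Lipschitz gradient and minimizer $0$ satisfies*

$$f_N(x_N)-\min f_N\ge\gamma.$$

*Here $x_N$ is the $N$th iterate of the method on $f_N$ with exact line search.*

*Proof.* Take a failing run on $f\in\mathcal F_n$, and choose $R>2+\max_{k\le N}\|x_k\|$. Smooth the function $\frac12\max\{0,\|x\|-R\}^2$ with the kernel used in Lemma 6, and add the result to $f$.

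The added term is convex, nonnegative and coercive, and its gradient is $1$-Lipschitz. It vanishes on a neighborhood of $0,x_0,\ldots,x_N$. So the minimum value and the first $N$ steps are unchanged. □

## 4. Conclusions

With exact line search, guaranteed descent and convergence of the whole gradient sequence do not ensure that a smooth convex function is minimized. Steepest descent and the four safeguarded methods of [8] fail on one function of three variables, from open sets of starting points. The classical nonnegative formulas also fail in three variables, and the untruncated PRP-type formulas fail in two.

These examples do not contradict [8], whose analysis assumes the Wolfe conditions. An exact step always satisfies the curvature condition, but it need not satisfy the sufficient decrease condition. By Proposition 5 and Theorem 8, that condition is what makes the safeguarded methods minimize every smooth convex function that is bounded below.

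In Theorems 9 and 10 we have proved failure from one starting point only. In Theorem 9 the function may also depend on the formula. We have not determined whether these failures persist on open sets, or under periodic restarts.
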